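\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title[Torsion Discriminance from Generic Outputs]{Torsion Discriminance for Nonsingular Linear Systems: Four Generic Outputs Suffice, Three Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Sun, Cao and Zhang proved that $\dot r(t)=Ar(t)$, with $A$ invertible, is stable if the torsion of the state trajectory fails to tend to zero for a set of initial values of positive measure. This paper determines how much of the state their criterion needs. For the output $y(t)=Cr(t)\in\R^p$, we show that
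(1) if $p\geqslant4$, then for each invertible $A$, of any order, the criterion holds for almost every $C$;
(2) if $p=3$, then there is an unstable system with $A$ invertible such that, for almost every $C$, the torsion of $y$ is unbounded for a set of initial values of positive measure.
For the $i$th curvature the threshold is $\max\{4,i+2\}$ outputs. We also find all invertible $A$ for which the torsion criterion with three outputs fails on a set of matrices $C$ of positive measure: no eigenvalue has positive real part, the largest Jordan blocks on the imaginary axis have order two, and two of these blocks have incommensurable frequencies.
\end{abstract}

\keywords{linear systems, stability, outputs, torsion, curvature, resonance}
\subjclass[2020]{53A04, 93C05, 93D05, 11J83}

\maketitle

\section{Introduction}

The stability of a linear system $\dot r(t)=Ar(t)$ can be detected from the shape of its trajectories. Criteria of this kind were obtained in \cite{Wang1} for dimensions two and three, and in \cite{Wang2} for the first curvature in any dimension. Wang, Sun, Cao and Zhang \cite{Wang3} then treated the torsion when $A$ is invertible, and every curvature when $A$ is diagonalizable over $\R$. Their torsion criterion has two parts. If the torsion does not tend to $0$ for a set of initial values of positive measure, the system is stable. If it tends to $+\infty$ on such a set, the system is asymptotically stable.

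All of these criteria use the whole state $r(t)\in\R^n$, whereas one usually measures only an output $y(t)=Cr(t)\in\R^p$. Torsion makes sense as soon as $p=3$, so one may hope that three generic measurements are enough. We show that the correct number, uniformly in $n$, is four. To our knowledge, the number of outputs that these criteria require has not been studied before.

From now on $\kappa_i(t)$ is the $i$th curvature of the \emph{output} curve $y(t)$, and $\tau(t)=\kappa_2(t)$ is its torsion. We assume $p\geqslant i+1$, since otherwise $\kappa_i\equiv0$. We say that the \emph{$\kappa_i$-criterion holds for $(A,C)$} if the following implication is true: when the initial values $r(0)$ for which $\kappa_i(t)\not\to0$ as $t\to+\infty$ form a set of positive Lebesgue measure, the zero solution is stable. We prove three theorems. In each of them the exceptional null sets may depend on $A$.

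\begin{thm}\label{thm1}
Let $i\geqslant1$ and $p\geqslant i+1$.

$(1)$ If $p\geqslant\max\{4,i+2\}$, then for every $n$ and every invertible $A\in\R^{n\times n}$, the $\kappa_i$-criterion holds for $(A,C)$ for almost every $C\in\R^{p\times n}$.

$(2)$ If $p<\max\{4,i+2\}$, then there is an invertible $A$ with unstable zero solution such that, for almost every $C$, we have $\limsup_{t\to+\infty}\kappa_i(t)=+\infty$ for a set of initial values of positive measure.

$(3)$ For every invertible $A$ and almost every $C$, if $\lim_{t\to+\infty}\kappa_i(t)=+\infty$ for a set of initial values of positive measure, then the zero solution is asymptotically stable.
\end{thm}

The threshold comes from a growth exponent, which we determine for all $i$ and $p$. Put
\begin{equation}\label{beta}
\beta=\frac{\nu}{p-i},\qquad\text{where }\nu=2\text{ if }i=1,\text{ and }\nu=1\text{ if }i\geqslant2 .
\end{equation}
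Then $\beta<1$ exactly when $p\geqslant\max\{4,i+2\}$.

\begin{thm}\label{thm2}
Let $i\geqslant1$ and $p\geqslant i+1$.

$(1)$ If $A$ is invertible and the zero solution is unstable, then for almost every pair $(C,r(0))$,
\[
\kappa_i(t)=O\big(t^{\beta-1}(\log t)^{2\beta}\big)\qquad(t\to+\infty).
\]

$(2)$ There is an invertible $A$ of order $4i(p-i+1)$ with unstable zero solution such that, for almost every $C$,
\[
\limsup_{t\to+\infty}t^{1-\beta}\kappa_i(t)=+\infty
\]
for almost every initial value in a nonempty open set depending on $C$.
\end{thm}

The torsion of a space curve is a borderline case, with $\beta=1$. Here we identify every system that defeats the criterion.

\begin{thm}\label{thm3}
Let $p=3$ and let $A$ be invertible. The torsion criterion fails for a set of matrices $C$ of positive measure if and only if

$(a)$ no eigenvalue of $A$ has positive real part;

$(b)$ the largest Jordan block of $A$ with a purely imaginary eigenvalue has order $2$; and

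$(c)$ there are two Jordan blocks of order $2$ with eigenvalues $\sqrt{-1}\,\omega$ and $\sqrt{-1}\,\omega'$, where $\omega,\omega'>0$ and $\omega/\omega'$ is irrational.

In particular, three generic outputs suffice for every invertible $A$ of order $n\leqslant7$, but not for every invertible $A$ of order $8$.
\end{thm}

The idea behind the lower bounds is simple. Resonance dilates a bounded curve by the factor $t$, which divides its torsion by $t$. With two incommensurable frequencies, the bounded curve can come within $1/t$ of having an inflection point at arbitrarily large times $t$, and this multiplies the torsion by $t$.

Several of our tools are borrowed. Studying almost every linear observation by small-ball estimates is the method of \cite{SYC,HK}. The recurrence used in Theorem \ref{thm2} (2) is a shrinking target property in the sense of Kurzweil \cite{Kurzweil} and Kim \cite{Kim}, and we remove a constant from it by a density argument of Cassels \cite{Cassels1}. Theorem \ref{thm3} allows any number of frequencies and no Diophantine condition. Its proof combines an overlap estimate of the type used by C\'ordoba \cite{Cordoba} with a count of lattice points.

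Section \ref{secPre} collects notation and background. Section \ref{secUp} proves the upper bounds and Section \ref{secLow} the lower bounds, which together give Theorems \ref{thm1} and \ref{thm2}. Theorem \ref{thm3} is proved in Section \ref{secRes}. Section \ref{secEx} contains two examples, and Section \ref{secCon} lists the questions left open.

\section{Preliminaries}\label{secPre}

We write $\|\cdot\|$ for the Euclidean norm on vectors and exterior powers, and for the operator norm on matrices. The letter $K$ denotes a positive constant that may change from line to line.

\subsection{Stability of Linear Time-Invariant Systems}

\begin{prop}[\cite{Chen}]\label{stab}
The zero solution of $\dot r=Ar$ is unstable exactly when $A$ has an eigenvalue with positive real part, or a Jordan block of order at least $2$ whose eigenvalue has real part zero. It is asymptotically stable exactly when every eigenvalue has negative real part.
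\end{prop}

\begin{lem}\label{speed}
Suppose that $A$ is invertible and has a Jordan block of order $m$ with eigenvalue $\lambda$. Then for almost every $r(0)$ there is $K$ such that $\|\dot r(t)\|\geqslant K^{-1}t^{m-1}\mathrm{e}^{t\operatorname{Re}\lambda}$ for all large $t$.
\end{lem}

\begin{proof}
Take a complex row vector $u$ with $u(A-\lambda)^m=0\neq u(A-\lambda)^{m-1}$. Then $\mathrm{e}^{-\lambda t}u\dot r(t)$ is a polynomial in $t$. Its coefficient of $t^{m-1}$ is $u(A-\lambda)^{m-1}Ar(0)/(m-1)!$, which is nonzero outside a proper subspace of initial values.
\end{proof}

\subsection{Curvatures of Curves in $\R^p$}

For a smooth curve $y(t)$, put $\xi_j=\dot y\wedge\ddot y\wedge\cdots\wedge y^{(j)}$, $V_j=\|\xi_j\|$ and $V_0=1$. By Gluck's formula \cite{Gluck},
\[
\kappa_i=\frac{V_{i-1}V_{i+1}}{V_1V_i^2}\quad\text{where }V_i>0 .
\]
We set $\kappa_i=0$ where $V_i=0$. For an output curve, $\kappa_i(t)$ is then lower semicontinuous in $(C,r(0),t)$, so the sets to which we apply Fubini's theorem are Borel.

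We have $\dot\xi_i=\dot y\wedge\cdots\wedge y^{(i-1)}\wedge y^{(i+1)}$. The component $\dot\xi_i^{\perp}$ of this vector orthogonal to $\xi_i$ has length $V_{i-1}V_{i+1}/V_i$. Therefore
\begin{equation}\label{turn}
V_1\kappa_i=\frac{\|\dot\xi_i^{\perp}\|}{\|\xi_i\|}=\Big\|\frac{d}{dt}\frac{\xi_i}{\|\xi_i\|}\Big\| .
\end{equation}
The next lemma says that a near zero of $\xi_i$ produces a peak of $\kappa_i$.

\begin{lem}\label{peak}
Let $\delta>0$ and $I=[t_0-4\delta,t_0+4\delta]$. Suppose that $\xi_i$ has no zero in $I$, and that
\[
\|\xi_i(t_0)\|\leqslant\delta\|\dot\xi_i(t_0)\|,\qquad \max_I\|\ddot\xi_i\|\leqslant\frac{\|\dot\xi_i(t_0)\|}{8\delta}.
\]
Then there is $t_1\in I$ with $V_i(t_1)\leqslant V_i(t_0)$ and $V_1(t_1)\kappa_i(t_1)\geqslant1/(2\delta)$.
\end{lem}

\begin{proof}
Put $\xi=\xi_i/\|\dot\xi_i(t_0)\|$. By Taylor's formula, $\|\xi\|\geqslant4\delta-\delta-\delta$ at both ends of $I$, while $\|\xi(t_0)\|\leqslant\delta$. So $\|\xi\|$ attains its minimum on $I$ at an interior point $t_1$, where $\dot\xi\perp\xi$. As $\|\dot\xi(t_1)\|\geqslant1/2$, the claim follows from (\ref{turn}).
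\end{proof}

\subsection{Lattices and Linear Flows on Tori}

Write $\mathbb T^c=\R^c/2\pi\Z^c$.

\begin{prop}[\cite{BGW}; see also \cite{DF}]\label{fill}
Let $c\geqslant2$, and suppose that $\alpha\in\R^c$ satisfies, for some $g>0$,
\begin{equation}\label{dioph}
|k\cdot\alpha|\geqslant g\|k\|^{1-c}\qquad\text{for all }k\in\Z^c\setminus\{0\}.
\end{equation}
Then there is $K$ such that, for all $\theta$ and all $T\geqslant1$, the segment $\{\theta+t\alpha:0\leqslant t\leqslant T\}$ is $KT^{-1/(c-1)}$-dense in $\mathbb T^c$.
\end{prop}

\begin{prop}[van der Corput; see {\cite[Chapter III]{Cassels2}}]\label{vdC}
Let $\Gamma\subset\R^d$ be a lattice and $l$ a positive integer. A convex set that is symmetric about $0$ and has volume greater than $2^dl\det\Gamma$ contains at least $l$ pairs $\pm m$ of nonzero points of $\Gamma$.
\end{prop}

\section{Upper Bounds for Generic Outputs}\label{secUp}

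Parts (1) and (3) of Theorem \ref{thm1} and part (1) of Theorem \ref{thm2} all follow from one estimate along a fixed trajectory. We write $\xi_j^r$ and $V_j^r$ for the quantities of the state curve $r(t)$.

\begin{prop}\label{upper}
Fix a real matrix $A$, an initial value $r(0)$, and $p\geqslant i+1$. For almost every $C\in\R^{p\times n}$, we have

$(1)$ if $V_i^r(0)>0$, then $V_i(t)>0$ for all $t\geqslant0$;

$(2)$ $\|\dot r(t)\|\kappa_i(t)=O\big((t\log^2t)^{\beta}\big)$ as $t\to+\infty$;

$(3)$ $\|\dot r(q)\|\kappa_i(q)$ does not tend to $+\infty$ as $q\to+\infty$ through the integers.
\end{prop}

\begin{proof}
Since $r^{(j)}(t)=\mathrm{e}^{tA}r^{(j)}(0)$, either $V_i^r\equiv0$, in which case $\kappa_i\equiv0$, or $V_i^r$ never vanishes. Assume the latter. Let $e_1(t),\dots,e_i(t)$ be the Gram--Schmidt orthonormalization of $\dot r,\dots,r^{(i)}$, and put
\[
D_j=\|Ce_1\wedge\cdots\wedge Ce_j\|=V_j/V_j^r\quad(1\leqslant j\leqslant i),\qquad D_0=1 .
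\]

\emph{Step 1: a pointwise bound.} Let $L_j$ be the span of $\dot r,\dots,r^{(j)}$, and let $\ell_j=V_j^r/V_{j-1}^r$ be the distance from $r^{(j)}$ to $L_{j-1}$. From $AL_{i-1}\subseteq L_i$ and $r^{(i+1)}=Ar^{(i)}$ we get
\begin{equation}\label{arn}
\ell_{i+1}\leqslant\|A\|\ell_i .
\end{equation}
This is the usual bound on the subdiagonal entries in Arnoldi's process \cite{Arnoldi}. Also $V_{i+1}\leqslant\|C\|\ell_{i+1}V_i$. Hence, where $D_i>0$,
\[
\kappa_i\leqslant\|C\|\ell_{i+1}\frac{V_{i-1}}{V_1V_i}\leqslant\frac{\|A\|\|C\|}{\|\dot r\|}\cdot\frac{D_{i-1}}{D_1D_i}.
\]
For $i=1$ the last factor is $D_1^{-2}$. For $i\geqslant2$ we have $D_{i-1}\leqslant\|C\|^{i-2}D_1$. In both cases there is $K=K(A,C,i)$ with
\begin{equation}\label{point}
\|\dot r\|\kappa_i\leqslant KD_i^{-\nu}.
\end{equation}

\emph{Step 2: small values of $D_i$.} Give $C$ independent standard Gaussian entries; this measure has the same null sets as Lebesgue measure. At a fixed time, $Ce_1,\dots,Ce_i$ are independent standard Gaussian vectors in $\R^p$. So $D_i$ is a product of independent chi variables with $p,p-1,\dots,c$ degrees of freedom, where $c=p-i+1$. The last factor is at most $u$ with probability at most $Ku^c$, and each of the others has a finite moment of order $-c$. Thus
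\begin{equation}\label{small}
\mathbb P\big(D_i(t)\leqslant\varepsilon\big)\leqslant K\varepsilon^{p-i+1},
\end{equation}
with $K$ independent of $t$ and $\varepsilon$.

By (\ref{turn}) applied to $r$, the unit vector $e_1\wedge\cdots\wedge e_i=\xi_i^r/V_i^r$ has speed $\ell_{i+1}/\ell_i$, which is at most $\|A\|$ by (\ref{arn}). So $D_i$ is Lipschitz in $t$ with constant $\|A\|\|C\|^i$. Applying (\ref{small}) on a grid of spacing $\varepsilon\leqslant1$, we find for each $R$ that
\begin{equation}\label{window}
\mathbb P\Big(\|C\|\leqslant R,\ \min_{[q,q+1]}D_i\leqslant\varepsilon\Big)\leqslant K\varepsilon^{p-i},
\end{equation}
where $K$ depends on $R$ but not on $q$ or $\varepsilon$.

\emph{Step 3: conclusion.} Letting $\varepsilon\to0$ in (\ref{window}) proves (1). For $\varepsilon=(q\log^2q)^{-1/(p-i)}$ the right side of (\ref{window}) is summable in $q$, so (2) follows from the Borel--Cantelli lemma and (\ref{point}). Finally, by Fatou's lemma and (\ref{small}), the probability that $D_i(q)\to0$ is at most $K\varepsilon^{p-i+1}$ for every $\varepsilon>0$. It is therefore zero, and (\ref{point}) gives (3).
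\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2} (1) and Theorem \ref{thm1} (1), (3)]
If the zero solution is unstable, then by Proposition \ref{stab} and Lemma \ref{speed}, for almost every $r(0)$ we have $\|\dot r(t)\|\geqslant t/K$ for large $t$. Proposition \ref{upper} (2) and Fubini's theorem give Theorem \ref{thm2} (1). When $\beta<1$, it follows that for almost every $C$ we have $\kappa_i(t)\to0$ for almost every $r(0)$. This is Theorem \ref{thm1} (1).

If the zero solution is not asymptotically stable, then for almost every $r(0)$ we have $\|\dot r(t)\|\geqslant1/K$ for large $t$. By Proposition \ref{upper} (3) and Fubini's theorem, for almost every $C$ the initial values with $\kappa_i(t)\to+\infty$ form a null set. This is Theorem \ref{thm1} (3).
\end{proof}

\section{Lower Bounds from Resonant Systems}\label{secLow}

Since $\beta\geqslant1$ when $p<\max\{4,i+2\}$, Theorem \ref{thm1} (2) is a consequence of Theorem \ref{thm2} (2). We first give a sufficient condition on $C$ for the conclusion of the latter, and then check it for almost every $C$.

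\subsection{A Transversality Condition}

Put $c=p-i+1\geqslant2$. Let $X_1,\dots,X_c$ be commuting real matrices such that $R_\phi=\exp(\sum_l\phi_lX_l)$ depends only on $\phi\in\mathbb T^c$. Let $\alpha$ satisfy (\ref{dioph}), and suppose that $\Omega=\sum_l\alpha_lX_l$ is invertible. Consider
\begin{equation}\label{res}
A=\begin{pmatrix}\Omega&I\\0&\Omega\end{pmatrix},\qquad C=\begin{pmatrix}B&B'\end{pmatrix}.
\end{equation}
We let $R_\phi$ act on both halves of the state, so that it commutes with $A$. Since $\mathrm{e}^{tA}(a,b)=R_{t\alpha}(a+tb,b)$, the zero solution is unstable.

\begin{prop}\label{lower}
Suppose that there are a vector $b_0$ and a monic real polynomial $P_0$ of degree $i-1$ such that $BP_0(\Omega)b_0=0$, and such that the $p$ vectors
\begin{equation}\label{basis}
B\Omega^jb_0\quad(0\leqslant j\leqslant i-2),\qquad BX_lP_0(\Omega)b_0\quad(1\leqslant l\leqslant c)
\end{equation}
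form a basis of $\R^p$. Then $\limsup_{t\to+\infty}t^{1-\beta}\kappa_i(t)=+\infty$ for almost every initial value in a nonempty open set.
\end{prop}

\begin{proof}
\emph{Step 1: the zeros of $\xi_i$.} Take $\dot r(0)=R_\theta(a,b)$. Then
\[
y^{(j+1)}(t)=t\,z_j(\theta+t\alpha,1/t),\qquad z_j(\phi,u):=CA^jR_\phi(b+ua,ub),
\]
and $z_j(\phi,0)=B\Omega^jR_\phi b$. Put $\Xi=z_0\wedge\cdots\wedge z_{i-1}$ and $\Xi'=z_0\wedge\cdots\wedge z_{i-2}\wedge z_i$. Then $\xi_i=t^i\Xi$ and $\dot\xi_i=t^i\Xi'$ along the trajectory, and $\ddot\xi_i=O(t^i)$.

Consider the base point $\phi=0$, $u=0$, $(a,b)=(0,b_0)$. There $z_0,\dots,z_{i-2}$ are independent, and $z_{i-1}$ lies in their span. Hence $\Xi'$ is unchanged if we replace $z_i$ by $B\Omega P_0(\Omega)b_0=\sum_l\alpha_lBX_lP_0(\Omega)b_0$, and so $\Xi'\neq0$ by (\ref{basis}).

Near the base point, $\Xi=0$ if and only if
\[
z_{i-1}+\sum_{j=0}^{i-2}q_jz_j=0
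\]
for some $q_0,\dots,q_{i-2}$ close to the coefficients of $P_0$. At the base point, the partial derivatives of the left side with respect to the $q_j$ and the $\phi_l$ are the vectors (\ref{basis}). The implicit function theorem therefore gives a neighborhood $W$ of $(0,b_0)$ and $\rho>0$ with the following property. For each $(a,b)\in W$ and all small $u$, the function $\Xi(\cdot,u)$ has exactly one zero $\phi^*(u)$ in the ball $\|\phi\|\leqslant\rho$. This zero is smooth in $u$, it satisfies $\|\phi^*(u)\|\leqslant\rho/2$, and $\|\Xi'\|\geqslant1/K$ throughout the ball.

\emph{Step 2: peaks.} Fix $(a,b)\in W$, and for large $t$ put $\Theta(t)=\phi^*(1/t)-t\alpha\in\mathbb T^c$. As $c\geqslant2$, the image of $\Theta$ is a null set, and we consider only $\theta$ outside it.

Suppose that $\dist(\theta,\Theta(t_0))\leqslant\delta$, where $t_0$ is large and $\delta$ is small. Then $\|\xi_i(t_0)\|\leqslant K\delta t_0^i$ and $\|\dot\xi_i(t_0)\|\geqslant t_0^i/K$. For $|t-t_0|=O(\delta)$ the point $\theta+t\alpha$ stays in the ball of Step 1, so $\xi_i(t)\neq0$ because $\theta\neq\Theta(t)$. Lemma \ref{peak}, with a constant multiple of $\delta$, gives a time $t_1$ with $|t_1-t_0|\leqslant1$ and $V_1(t_1)\kappa_i(t_1)\geqslant1/(K\delta)$. We always have $V_1(t_1)\leqslant Kt_0$, and for $i=1$ the lemma gives $V_1(t_1)\leqslant K\delta t_0$. Thus
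\begin{equation}\label{spike}
\kappa_i(t_1)\geqslant\frac{1}{Kt_0\delta^{\nu}},
\end{equation}
where $K$ does not depend on $\theta$, $t_0$ or $\delta$.

\emph{Step 3: recurrence.} Write $\rho_t=t^{-1/(c-1)}$, and note that $\|\phi^*(1/t)-\phi^*(0)\|\leqslant K/t\leqslant K\rho_t$. Apply Proposition \ref{fill} on the time intervals $[T,2T]$. We obtain $K_0$ such that every $\theta\in\mathbb T^c$ satisfies $\dist(\theta,\Theta(t))\leqslant K_0\rho_t$ for arbitrarily large $t$.

For $0<\varepsilon<1$ and large $T$, let $O_{\varepsilon,T}$ be the union, over $t\geqslant T$, of the open balls with center $\Theta(t)$ and radius $\varepsilon\rho_t$. Every point of $\mathbb T^c$ is the center of arbitrarily small balls in which $O_{\varepsilon,T}$ occupies a fraction at least $(\varepsilon/(K_0+1))^c$. By the Lebesgue density theorem, $O_{\varepsilon,T}$ has full measure. So almost every $\theta$ lies in $O_{1/l,l}$ for all large integers $l$. Using (\ref{spike}) with $\delta=\rho_{t_0}/l$, and recalling that $\beta=\nu/(c-1)$, we get $\limsup t^{1-\beta}\kappa_i(t)=+\infty$ for almost every $\theta$.

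By Fubini's theorem there is a single $\theta$ for which this holds for almost every $(a,b)\in W$. The open set $A^{-1}R_\theta W$ has the required property.
\end{proof}

\subsection{Proof of Theorem \ref{thm2} (2)}

Let $\alpha=(1,2^{1/c},\dots,2^{(c-1)/c})$. For $k\in\Z^c\setminus\{0\}$, the number $k\cdot\alpha$ is a nonzero algebraic integer in a field of degree $c$, and its conjugates are $O(\|k\|)$. Its norm has absolute value at least $1$, so (\ref{dioph}) holds.

Regard $\mathbb C^{ci}$ as a real vector space, with complex coordinates indexed by $(l,s)$, where $1\leqslant l\leqslant c$ and $1\leqslant s\leqslant i$. Let $X_l$ multiply the coordinate $(l,s)$ by $\sqrt{-1}\,s$, and annihilate the coordinates $(l',s)$ with $l'\neq l$. Then $\Omega$ is invertible, and the matrix $A$ in (\ref{res}) has order $4ci$.

Let $w_0=(1,\dots,1)$. We claim that the $p+1$ vectors
\begin{equation}\label{indep}
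\Omega^{-j}w_0\quad(0\leqslant j\leqslant i-1),\qquad X_lw_0\quad(1\leqslant l\leqslant c)
\end{equation}
are independent over $\R$. Suppose that $\sum_ja_j\Omega^{-j}w_0+\sum_la_l'X_lw_0=0$. For each $l$, the real polynomial $\sum_ja_jx^{i-1-j}+(a_l'/\alpha_l)x^i$ vanishes at the $2i$ points $\pm\sqrt{-1}\,s\alpha_l$. Its degree is at most $i$, so it is zero, and the claim follows.

Now define
\begin{align*}
w(B)&=\det(BB^{\mathrm T})\,w_0-B^{\mathrm T}\operatorname{adj}(BB^{\mathrm T})Bw_0,\\
\Psi(B)&=\det\big(B\Omega^{1-i}w(B),\dots,B\Omega^{-1}w(B),BX_1w(B),\dots,BX_cw(B)\big),
\end{align*}
where the first group of columns is empty if $i=1$. We have $Bw(B)=0$ for every $B$. By the claim, there is $B_0$ that annihilates $w_0$ and maps the other vectors in (\ref{indep}) to a basis of $\R^p$. Then $w(B_0)$ is a nonzero multiple of $w_0$, so $\Psi(B_0)\neq0$. Since $\Psi$ is a polynomial, $\Psi(B)\neq0$ for almost every $B$. For such $B$ and every $B'$, Proposition \ref{lower} applies with $P_0(x)=x^{i-1}$ and $b_0=\Omega^{1-i}w(B)$. This finishes the proofs of Theorems \ref{thm2} and \ref{thm1}.\qed

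\section{Relationship Between Torsion and Resonance}\label{secRes}

The frequencies in Theorem \ref{thm3} need not satisfy (\ref{dioph}), so Proposition \ref{fill} is not available. We replace it by the following result. For $\phi\in\R^d$, write $\zeta(\phi)=(\mathrm{e}^{\sqrt{-1}\phi_1},\dots,\mathrm{e}^{\sqrt{-1}\phi_d})\in\mathbb C^d$.

\begin{prop}\label{infl}
Let $\omega=(\omega_1,\dots,\omega_d)$, where $0<\omega_1<\dots<\omega_d$, and suppose that $\omega$ is not proportional to an integer vector. For a set of real linear maps $B:\mathbb C^d\to\R^3$ of positive measure, the curve $\gamma(t)=B\zeta(t\omega)$ admits times $t_l\to+\infty$ such that
\begin{equation}\label{near}
\|\gamma(t_l)\wedge\dot\gamma(t_l)\|=O(1/t_l),\qquad \inf_l\|\gamma(t_l)\wedge\ddot\gamma(t_l)\|>0 .
\end{equation}
\end{prop}

\subsection{Return Times of the Flow}

Let $\omega$ be as above, so that $d\geqslant2$, and let $\Gamma=2\pi\Z^d$. Write each $m\in\R^d$ as $m=t(m)\omega-w(m)$, with $w(m)\perp\omega$. For $m\in\Gamma$ we then have $t(m)\omega\equiv w(m)\pmod\Gamma$, and $w(m)\neq0$ unless $m=0$. Put
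\begin{align*}
Z(T,\rho)&=\{m\in\R^d:|t(m)|\leqslant T,\ \|w(m)\|\leqslant\rho\},\\
\Delta(T)&=\{m\in\Gamma\setminus\{0\}:|t(m)|<T,\ \|w(m)\|\leqslant1\}.
\end{align*}
The next lemma shows that, at suitable scales, the close returns are sparse except along one line.

\begin{lem}\label{lattice}
There is $K=K(\omega)$ such that, for arbitrarily large $T$, one can find a number $\sigma\geqslant1/(KT)$, a two-dimensional subspace $H\subseteq\R^d$ and a unit vector $X\perp\omega$ with

$(1)$ $\|w(m)\|\geqslant\sigma$ for all $m\in\Delta(T)$;

$(2)$ $\dist(w(m),\R X)\leqslant\sigma$ for all $m\in\Delta(T)\cap H$;

$(3)$ $\sum_{m\in\Delta(T)\setminus H}\|w(m)\|^{-1}\leqslant KT$.
\end{lem}

\begin{proof}
Given a large $T_0$, let $\sigma$ be the least value of $\|w\|$ on $\Delta(T_0)$, attained at $m_0$. By Proposition \ref{vdC}, this set is nonempty, and there are nonzero lattice points with $\|w\|<\sigma$. Among the latter choose $m_1$ with $|t(m_1)|$ least and $t(m_1)\geqslant0$, and put $T=t(m_1)$. Then $T\geqslant T_0$ and (1) holds.

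We have $|t(m_0)|<t(m_1)$ and $\|w(m_0)\|>\|w(m_1)\|$, so $m_0$ and $m_1$ are independent. Hence $1\leqslant\|m_0\wedge m_1\|\leqslant KT\sigma$. Let $H$ be their span, and let $X$ be a unit vector in $H\cap\omega^\perp$. If $m\in H$, then $m-(t(m)/T)m_1\in\R X$, and this gives (2).

For (3), let $\rho\leqslant1$, and suppose that some point of $\Delta(T)\setminus H$ has $\|w\|\leqslant\rho$. Then $\rho\geqslant\sigma$, so $Z(T,\rho)$ contains this point as well as $m_0$ and $m_1$. Thus the span $H'$ of $\Gamma\cap Z(T,\rho)$ has dimension $j\geqslant3$. The lattice $\Gamma\cap H'$ has a fundamental domain $\Pi$ inside a parallelotope spanned by $j$ vectors of $Z(T,\rho)$, and so $\Pi\subseteq Z(dT,d\rho)$. Packing and covering by translates of $\Pi$ give, with volumes taken in $H'$,
\begin{align*}
\#\big(\Gamma\cap Z(T,\rho)\big)\vol\Pi&\leqslant(d+1)^j\vol\big(H'\cap Z(T,\rho)\big),\\
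\vol\big(H'\cap Z(T,1)\big)&\leqslant\#\big(\Gamma\cap Z((d+1)T,d+1)\big)\vol\Pi\leqslant KT\vol\Pi .
\end{align*}
Write the points of $H'$ as $sm_1+x$, with $x\in H'\cap\omega^\perp$. Then $H'\cap Z(T,\rho)$ lies in $\{|s|\leqslant1,\|x\|\leqslant2\rho\}$, while $H'\cap Z(T,1)$ contains $\{|s|\leqslant\frac12,\|x\|\leqslant\frac12\}$. The ratio of their volumes is at most $2(4\rho)^{j-1}\leqslant K\rho^2$.

It follows that, for every $\rho\leqslant1$, at most $KT\rho^2$ points of $\Delta(T)\setminus H$ have $\|w\|\leqslant\rho$. Summing over $\rho=1,\frac12,\frac14,\dots$ gives (3).
\end{proof}

\subsection{Proof of Proposition \ref{infl}}

\emph{Step 1: reduction to one linear form.} Define $F(\phi,\lambda)\in\mathbb C^d$ by
\[
F_k(\phi,\lambda)=(\sqrt{-1}\,\omega_k-\lambda)\,\mathrm{e}^{\sqrt{-1}\phi_k},
\]
so that $BF(t\omega,\lambda)=\dot\gamma(t)-\lambda\gamma(t)$. For $\lambda\neq0$, the vectors $F,\partial_\lambda F,\partial_{\phi_1}F,\dots,\partial_{\phi_d}F$ are independent over $\R$. Indeed, suppose that $aF+a'\partial_\lambda F+\sum_ka_k\partial_{\phi_k}F=0$. Dividing the $k$th coordinate by $F_k$ and taking real parts, we get $a+a'\lambda/(\lambda^2+\omega_k^2)=0$ for all $k$. As the $\omega_k^2$ are distinct, $a=a'=0$, and then every $a_k=0$.

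Let $B_1$ consist of the first two rows of $B$, and let $b\in\R^{2d}$ be the third row. Write $\partial_\omega=\sum_k\omega_k\partial_{\phi_k}$. By the independence just proved, there is a $B_1$ that annihilates $F(0,1)$ and maps $\partial_\lambda F(0,1)$ and $\partial_\omega F(0,1)$ to a basis of $\R^2$. Fix any $B_1$ sufficiently close to this one. By Fubini's theorem, it is enough to prove (\ref{near}) for a set of $b$ of positive measure.

For $w\in\omega^\perp$ with $\|w\|\leqslant\rho$, where $\rho<1/2$ is small, the implicit function theorem gives smooth functions $s(w)$ near $0$ and $\lambda(w)$ near $1$ such that
\[
B_1f(w)=0,\qquad f(w):=F\big(w+s(w)\omega,\lambda(w)\big).
\]
By the same independence, $df(0)$ is injective on $\omega^\perp$ and its image does not contain $f(0)$. After decreasing $\rho$, we therefore have
\begin{equation}\label{angle}
\|f(w)\wedge f(w')\|\geqslant\|w-w'\|/K\qquad(\|w\|,\|w'\|\leqslant\rho).
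\end{equation}

Let $m\in\Gamma$ with $w=w(m)$ of norm at most $\rho$. At the time $t=t(m)+s(w)$ we have $\dot\gamma-\lambda(w)\gamma=(0,0,b\cdot f(w))$. Hence $\|\gamma\wedge\dot\gamma\|\leqslant\|\gamma\|\,|b\cdot f(w)|$. At the same time, the component of $\gamma\wedge\ddot\gamma$ in the first two coordinates equals $-B_1\partial_\lambda F\wedge B_1\partial_\omega F$, which is bounded away from zero. So it suffices to find a set of $b$ of positive measure for which
\begin{equation}\label{goal}
|b\cdot f(w(m))|\leqslant1/t(m)
\end{equation}
holds for infinitely many $m\in\Gamma$ with $t(m)>0$ and $\|w(m)\|\leqslant\rho$.

\emph{Step 2: localization.} Take a sequence of values $T\to\infty$ from Lemma \ref{lattice} along which $X$ converges to a unit vector $X_\infty$. Choose $b_0$ with $b_0\cdot f(0)=0$ and $b_0\cdot df(0)X_\infty=2$. By continuity, after decreasing $\rho$, there are a ball $U$ centered at $b_0$ and $\varepsilon>0$ such that
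\begin{equation}\label{cone}
|b\cdot(f(w)-f(w'))|\geqslant\|w-w'\|
\end{equation}
whenever $b\in U$, $\|w\|,\|w'\|\leqslant\rho$ and $\dist(w-w',\R X_\infty)\leqslant\varepsilon\|w-w'\|$. Decrease $\rho$ once more, so that every hyperplane $f(w)^\perp$ with $\|w\|\leqslant\rho$ meets the ball concentric with $U$ of half its radius.

For a large $T$ in our sequence, put
\[
M=\{m\in\Gamma\cap Z(T/2,\rho):t(m)\geqslant0\},\qquad S_m=\{b\in U:|b\cdot f(w(m))|\leqslant1/T\}.
\]
In what follows the constants do not depend on $T$. By Proposition \ref{vdC}, $\#M\geqslant T/K$. The difference of two distinct points of $M$ lies in $\Delta(T)$. The slabs $S_m$ satisfy $1/(KT)\leqslant\vol S_m\leqslant K/T$, and (\ref{angle}) gives
\begin{equation}\label{two}
\vol(S_m\cap S_{m'})\leqslant\frac{K}{T^2\|w(m-m')\|}\qquad(m\neq m').
\end{equation}

\emph{Step 3: overlaps.} Fix $m\in M$ and a large constant $Q$. We estimate $\sum_{m'\in M}\vol(S_m\cap S_{m'})$ in three parts.

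(a) The terms with $m-m'\notin H$ contribute at most $K/T$, by (\ref{two}) and Lemma \ref{lattice} (3).

(b) Suppose that $m-m'\in H$ and $\|w(m-m')\|\geqslant Q\sigma$. If $Q\geqslant2/\varepsilon$ and $\|X-X_\infty\|\leqslant\varepsilon/2$, then Lemma \ref{lattice} (2) shows that (\ref{cone}) applies to $w(m)$ and $w(m')$. Since $\sigma\geqslant1/(KT)$, we may also choose $Q$ so that $Q\sigma>2/T$. Then $S_m$ and $S_{m'}$ are disjoint.

(c) For the remaining $m'$, the points $w(m')$ lie within $Q\sigma$ of $w(m)$, and they are $\sigma$-separated by Lemma \ref{lattice} (1). Their number is bounded, so they contribute at most $K/T$.

The whole sum is thus at most $K/T$. By the Cauchy--Schwarz inequality,
\[
\vol\bigcup_{m\in M}S_m\geqslant\frac{\big(\sum_m\vol S_m\big)^2}{\sum_{m,m'}\vol(S_m\cap S_{m'})}\geqslant\frac{\#M}{KT},
\]
and the right side is bounded below independently of $T$.

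Since $U$ has finite volume, the points $b$ that lie in these unions for infinitely many $T$ form a set of positive measure. Remove from it the countably many hyperplanes $f(w(m))^\perp$. For each remaining $b$, a given $m$ can serve for only finitely many $T$. So infinitely many $m$ occur, and (\ref{goal}) follows because $t(m)\leqslant T$.\qed

\subsection{Proof of Theorem \ref{thm3}}

If the zero solution is stable, then the criterion holds for every $C$, and (b) is false. So assume that it is unstable. By Fubini's theorem, we must show that the pairs $(C,r(0))$ with $\tau(t)\not\to0$ have positive measure exactly when (a), (b) and (c) hold.

If (a) or (b) fails, then by Proposition \ref{stab} and Lemma \ref{speed}, for almost every $r(0)$ we have $\|\dot r(t)\|\geqslant t^2/K$ for large $t$. Proposition \ref{upper} (2), with $\beta=1$, shows that $\tau(t)\to0$ for almost every pair.

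Now assume (a) and (b). Let $N$ be the nilpotent part of $A$ on the sum of the generalized eigenspaces of the imaginary eigenvalues, and let $N=0$ on the other generalized eigenspaces. Then $N^2=0$. On the image of $N$, the matrix $A$ is semisimple with eigenvalues $\pm\sqrt{-1}\,\omega_k$, where $0<\omega_1<\dots<\omega_d$ are the frequencies of the blocks of order $2$. With $v=\dot r(0)$, the function $\dot r(t)-t\mathrm{e}^{tA}Nv$ and each of its derivatives are bounded for $t\geqslant0$.

Write $Nv=\sum_k\operatorname{Re}u_k$, where $Au_k=\sqrt{-1}\,\omega_ku_k$. For almost every $r(0)$ all the $u_k$ are nonzero; fix such an $r(0)$. Neither $v$ nor $Nv$ is then a real eigenvector of $A$. The real linear map $J:\mathbb C^d\to\R^n$ given by $Jz=\sum_k\operatorname{Re}(z_ku_k)$ is injective, so $C\mapsto B=CJ$ is surjective. Put $\gamma(t)=C\mathrm{e}^{tA}Nv=B\zeta(t\omega)$. Then $y^{(j+1)}=t\gamma^{(j)}+O(1)$ for each $j$, and therefore
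\begin{equation}\label{expand}
\xi_2=t^2\gamma\wedge\dot\gamma+O(t),\qquad\dot\xi_2=t^2\gamma\wedge\ddot\gamma+O(t),\qquad\ddot\xi_2=O(t^2).
\end{equation}

If (c) fails, then $\gamma$ is periodic. Apply Proposition \ref{upper} (1) to the trajectory with initial velocity $Nv$. For almost every $C$, the function $\gamma\wedge\dot\gamma$ has no zero, and hence is bounded away from zero. So $V_2\geqslant t^2/K$ for large $t$, while $V_3=O(t^3)$. Thus $\tau=V_3/V_2^2=O(1/t)$.

If (c) holds, then by Proposition \ref{infl} the matrices $C$ for which (\ref{near}) holds have positive measure. For almost all of them, $\xi_2$ has no zero, by Proposition \ref{upper} (1). By (\ref{near}) and (\ref{expand}), Lemma \ref{peak} applies at $t_0=t_l$ with $\delta=K/t_l$ when $l$ is large. It gives a time within $O(1/t_l)$ of $t_l$ at which $V_1\tau\geqslant t_l/K$. Since $V_1=O(t)$, we conclude that $\limsup\tau(t)>0$.

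Finally, (c) requires two real Jordan blocks of order $4$, so $n\geqslant8$. Example 1 below has $n=8$.\qed

\section{Examples}\label{secEx}

The first example illustrates Theorem \ref{thm3}. The second shows that ``almost every $C$'' in Theorem \ref{thm1} (1) cannot be replaced by observability.

\subsection{Example 1}

Take the coupled oscillators of \cite[Example 2]{Wang3}, with state $(x_P,x_Q,v_P,v_Q)$, masses $m$, outer spring constant $k$ and middle spring constant $k'$. For $k/m=1$ and $k'/m=2$ the system matrix is
\[
\Omega=\begin{pmatrix}0&0&1&0\\0&0&0&1\\-3&2&0&0\\2&-3&0&0\end{pmatrix},
\]
with frequencies $1$ and $\sqrt5$. Let one copy of this system drive another as in (\ref{res}). We obtain an unstable system of order $8$. As output take $(x_P,x_Q,v_P)$ of the driven copy.

Let $X_1$ and $X_2$ generate the rotations of the two normal modes, so that $\Omega=X_1+\sqrt5X_2$. The vector $\alpha=(1,\sqrt5)$ satisfies (\ref{dioph}). The kernel of $B$ is spanned by $w=(0,0,0,1)^{\mathrm T}$, which has a nonzero component in each mode. Choose complex coordinates on the two modes so that $w=(1,1)$, $X_1w=(\sqrt{-1},0)$ and $X_2w=(0,\sqrt{-1})$. The coordinates of $b_0=(\Omega-I)^{-1}w$ have real parts $-1/2$ and $-1/6$. Hence $w,b_0,X_1w,X_2w$ form a basis of $\R^4$, and Proposition \ref{lower} applies with $i=2$ and $P_0(x)=x-1$. The torsion of the output is therefore unbounded for almost every initial value in a nonempty open set.

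For general $k,k'>0$, the ratio of the two frequencies is $\sqrt{1+2k'/k}$. By Theorem \ref{thm3}, the torsion criterion for the driven system holds for almost every choice of three outputs if and only if this number is rational.

\subsection{Example 2}

Let $p\geqslant3$ and $n=p+1$. Take
\[
A=\operatorname{diag}\Big\{1,\begin{pmatrix}0&1\\-1&0\end{pmatrix},-2,-3,\dots,-(p-1)\Big\},
\]
and let $C$ delete the third coordinate. The system is observable and exponentially unstable. For almost every initial value,
\[
\dot y(t)=\big(a_1\mathrm{e}^t,\ a_2\cos(t-\theta),\ a_3\mathrm{e}^{-2t},\ \dots\big)^{\mathrm T}
\]
with all $a_j\neq0$. The $(1,2)$ component of $\xi_2$ is $-\sqrt2a_1a_2\mathrm{e}^t\sin(t-\theta+\pi/4)$. All other components are $O(\mathrm{e}^{-t})$, and the $(1,3)$ component never vanishes. At each large zero $t_0$ of the $(1,2)$ component, Lemma \ref{peak} applies with $\delta=K\mathrm{e}^{-2t_0}$. It gives a nearby time at which $\tau\geqslant\mathrm{e}^{t_0}/K$. So for every $p\geqslant3$ there is an observable pair for which the torsion criterion fails.

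\section{Conclusion and Future Work}\label{secCon}

For invertible $A$, the torsion criterion of \cite{Wang3} survives almost every linear observation into $\R^4$, whatever the dimension of the state. It does not survive observation into $\R^3$, and for generic outputs the only obstruction is resonance at two incommensurable frequencies. For the $i$th curvature, the number of generic outputs needed in the worst case is $\max\{4,i+2\}$.

Three questions remain. The two bounds in Theorem \ref{thm2} have the same power of $t$ but differ by a logarithmic factor. Under (a)--(c), Theorem \ref{thm3} gives failure on a set of matrices $C$ of positive measure, and we do not know whether it always occurs for almost every $C$. Lastly, we have not classified the systems that defeat the $\kappa_i$-criterion below the threshold when $i\neq2$.

\begin{thebibliography}{99}

\bibitem{Arnoldi} W. E. Arnoldi, The principle of minimized iterations in the solution of the matrix eigenvalue problem, Quart. Appl. Math. 9 (1951), 17--29.

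\bibitem{BGW} J. Bourgain, F. Golse, B. Wennberg, On the distribution of free path lengths for the periodic Lorentz gas, Comm. Math. Phys. 190 (1998), 491--508.

\bibitem{Cassels1} J. W. S. Cassels, Some metrical theorems in Diophantine approximation. I, Proc. Cambridge Philos. Soc. 46 (1950), 209--218.

\bibitem{Cassels2} J. W. S. Cassels, An Introduction to the Geometry of Numbers, Springer, 1959.

\bibitem{Chen} C.-T. Chen, Linear System Theory and Design, third edition, Oxford University Press, 1999.

\bibitem{Cordoba} A. C\'ordoba, The Kakeya maximal function and the spherical summation multipliers, Amer. J. Math. 99 (1977), 1--22.

\bibitem{DF} H. S. Dumas, S. Fischler, Filling times for linear flow on the torus with truncated Diophantine conditions: a brief review and new proof, arXiv:2112.11786.

\bibitem{Gluck} H. Gluck, Higher curvatures of curves in Euclidean space, Amer. Math. Monthly 73 (1966), 699--704.

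\bibitem{HK} B. R. Hunt, V. Yu. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces, Nonlinearity 12 (1999), 1263--1275.

\bibitem{Kim} D. H. Kim, The shrinking target property of irrational rotations, Nonlinearity 20 (2007), 1637--1643.

\bibitem{Kurzweil} J. Kurzweil, On the metric theory of inhomogeneous Diophantine approximations, Studia Math. 15 (1955), 84--112.

\bibitem{SYC} T. Sauer, J. A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991), 579--616.

\bibitem{Wang3} Y. Wang, H. Sun, Y. Cao, S. Zhang, Torsion discriminance for stability of linear time-invariant systems, arXiv:2001.00938.

\bibitem{Wang2} Y. Wang, H. Sun, S. Huang, Y. Song, Description of stability for linear time-invariant systems based on the first curvature, Math. Methods Appl. Sci. 43 (2020), 486--511.

\bibitem{Wang1} Y. Wang, H. Sun, Y. Song, Y. Cao, S. Zhang, Description of stability for two and three-dimensional linear time-invariant systems based on curvature and torsion, arXiv:1808.00290.

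\end{thebibliography}

\end{document}
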